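\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\T}{{\rm T}}
\newcommand{\F}{{\rm F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\fl}{\operatorname{fl}}
\newcommand{\eps}{\varepsilon}

\title{Gram--Schmidt orthogonalization with $n$ inexact matrix-vector products in few rounds: randomization is necessary and sufficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The thin QR factorization of an $m\times n$ matrix $Z$ in the $A$-inner product can be computed with $n$ matrix-vector multiplications (MV) with $A$.
Imakura and Yamamoto gave an accurate implementation, which performs the MV one after another, and a fast one, which performs them in a single round.
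We ask whether one $n$-MV method can have both advantages when each MV has an arbitrary relative error of at most $\eps$ in the energy norm and the other operations are exact.
Let $\kappa$ bound the condition number of $A^{1/2}Z$.
For deterministic methods the answer is negative: if $\kappa>2n/\eps$, then $n$ rounds are needed in the worst case to bring the loss of $A$-orthogonality down to $1/2$.
For randomized methods it is positive.
If $\eps\sqrt n$ is below an absolute constant, a randomized block Gram--Schmidt method attains the loss $O(\eps\sqrt n)$ with probability $0.99$, using exactly $n$ MV in $O(\log(n\kappa)\log\log(n\kappa))$ rounds.
This loss is optimal in the Frobenius norm.
If $\eps$ is below a sufficiently large inverse power of $n$, a variant with $3n$ MV needs $O(\min\{n,1+\log\kappa/\log(1/\eps)\})$ rounds, which is optimal for methods with $O(n)$ MV.
\end{abstract}

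\section{Introduction}

Let $A\in\mathbb R^{m\times m}$ be symmetric positive definite (spd) and let $Z\in\mathbb R^{m\times n}$ have full column rank.
We study the cost of the factorization
\begin{equation}\label{eq:qr}
Z=QR,\qquad Q^\T AQ=I_n,
\end{equation}
with $R$ upper triangular, when $A$ is available only through matrix-vector multiplications (MV).
In generalized eigenvalue problems and in computations with dual norms, $A$ is often the inverse of a large matrix; see, e.g., \cite{Saibaba}.
An MV is then a linear solve, which is expensive and is accurate only to a prescribed tolerance.
Two costs matter: the number of MV, and the number of \emph{rounds}, that is, of batches of MV that must be performed one after another.

Rounding errors in \eqref{eq:qr} have been analyzed for Gram--Schmidt methods \cite{Rozloznik}, Cholesky QR methods \cite{Lowery,Fukaya} and Householder methods \cite{Shao}.
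Inexact Euclidean inner products in the modified Gram--Schmidt method (MGS) are treated in \cite{Gratton}.
Imakura and Yamamoto \cite{IY} reduced the cost of MGS from $2n$ MV to $n$ MV in two ways.
Their high accuracy version, MGS-HA, multiplies each vector by $A$ after it has been orthogonalized, and so takes $n$ rounds.
Their high performance version, MGS-HP, which is closely related to \cite{Dubrulle}, forms $AZ$ in one round and then updates the products by recurrence.
It was much faster in their experiments, but less accurate on difficult problems.
A preliminary Euclidean QR factorization \cite{Lowery} removes the part of the difficulty that is due to $Z$, but not the part due to $A$.
Repeated shifted Cholesky QR \cite{Fukaya} spends $n$ further MV on every pass.

Our question is whether a method with $n$ MV must choose between accuracy and few rounds.
We assume that every MV has relative error at most $\eps$ in the energy norm (Section~\ref{sec:model}).
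Let $\kappa\ge\kappa(A^{1/2}Z)$ and $\Lambda:=\log(3n\kappa)$.
The table collects the upper bounds that we prove.
The loss is $\|Q^\T AQ-I\|_\F$, and the last two rows hold with probability $0.99$.
\begin{center}
\begin{tabular}{lcccl}
\hline
method & MV & rounds & loss & assumption\\
\hline
MGS-HA & $n$ & $n$ & $2\eps\sqrt n$ & $\eps\sqrt n\le1/6$\\
MGS-HP & $n$ & $1$ & $2\eps\sqrt n\,\kappa$ & $\eps\sqrt n\,\kappa\le1/6$\\
MGS-RB (Theorem~\ref{thm:main}) & $n$ & $O(\Lambda\log(2\Lambda))$ & $9\eps\sqrt n$ & $\eps\sqrt n\le1/2000$\\
MGS-RT (Theorem~\ref{thm:3n}) & $3n$ & $O(1+\frac{\log\kappa}{\log(1/\eps)})$ & $3\eps\sqrt n$ & $\eps\le(200n)^{-48}$\\
\hline
\end{tabular}
\end{center}
The main result is the third row.
MGS-RB has the MV count of MGS-HA and, up to a constant, the same error bound, but its number of rounds is nearly logarithmic in $n\kappa$.
No deterministic method can do this.
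By Theorem~\ref{thm:det}, a deterministic $n$-MV method needs all $n$ rounds once $\kappa>2n/\eps$.
For example, for $\eps=1/(2000\sqrt n)$ and $\kappa=3n/\eps$, randomization lowers the number of rounds from $n$ to $O(\log n\log\log n)$.
Theorem~\ref{thm:rand} gives lower bounds on the MV, the rounds and the loss of all randomized methods.

The obstacle to an $n$-MV method is that no product may be wasted.
A block of vectors must therefore be well conditioned in the $A$-inner product, and we must know this \emph{before} multiplying it by $A$.
We show that, for random vectors, a safe block size can be read off from coefficients that MGS has already computed.
We also show that a block of this size makes a fixed amount of progress.

Randomized blocked Gram--Schmidt processes are standard in low-rank approximation, where the samples also serve as error indicators \cite{HMT,MV,Smith}.
Other block methods filter out poor candidates after evaluating them \cite{Dong,Epperly}.
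MGS-RT combines such a filter with the rank-revealing effect of a random rotation \cite{Demmel}.
Lower bounds for exact MV are given in \cite{Sun,Braverman}.
With exact MV, however, \eqref{eq:qr} takes one round, and we are not aware of earlier bounds on the rounds needed with inexact MV.

Section~\ref{sec:impl} describes the model, proves the lower bounds and presents the two new implementations.
Section~\ref{sec:analysis} analyzes them, and Section~\ref{sec:concl} lists what remains open.

We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_\F$ for the Frobenius norm, $\|v\|_A:=(v^\T Av)^{1/2}$, and $\mathcal R(\cdot)$ for the range.
The symbol $\preceq$ denotes the positive semidefinite (psd) order.
The singular values of $A^{1/2}Z$ are $\sigma_1\ge\dots\ge\sigma_n$.
A Gaussian vector or matrix has independent standard normal entries.
Logarithms are natural.

\section{Implementations of MGS with inexact MV}\label{sec:impl}

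\subsection{The model and the known $n$-MV implementations}\label{sec:model}

Let $0<\eps<1$.
An \emph{$\eps$-MV} takes a vector $v$ and returns a vector $x$ with
\begin{equation}\label{eq:mv}
\|x-Av\|_{A^{-1}}\le\eps\|v\|_A .
\end{equation}
We call such an answer \emph{admissible}.
The error is otherwise arbitrary.
It may depend on $A$ and on all vectors submitted so far, but not on random numbers that have yet to be drawn.
If $A=N_0^{-1}$, then \eqref{eq:mv} says that $N_0x=v$ is solved with relative error $\eps$ in the $N_0$-norm, which is the natural guarantee for conjugate gradients and multigrid.
Except in Section~\ref{sec:rounding}, all other operations are exact.

The interesting case is $\eps\,\kappa(A)^{1/2}>1$, because otherwise a Euclidean QR factorization already gives $\kappa\le1/\eps$.
In particular, our lower bounds do not concern an explicit matrix $A$ whose condition number is well below the reciprocal of the unit roundoff.
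There, one round suffices \cite{Lowery}.

All our methods are built from Algorithm~\ref{alg:block}, which is the MGS-HP recurrence applied to one block.
They start with $k=0$ and $W=Z$.
In each call, $V=W\Omega$ for some matrix $\Omega$, and $X$ consists of $\eps$-MV of the columns of $V$.
A \emph{breakdown} occurs if $x_j^\T v_j\le0$ in line~2.

\begin{algorithm}[ht]
\caption{Block$(V,X)$, with $V=[v_1,\dots,v_b]$ and $X=[x_1,\dots,x_b]$}\label{alg:block}
\begin{algorithmic}[1]
\FOR{$j=1,\dots,b$}
\STATE $k\leftarrow k+1$,\quad $d_k=(x_j^\T v_j)^{1/2}$,\quad $q_k=v_j/d_k$,\quad $p_k=x_j/d_k$
\FOR{$i=j+1,\dots,b$}
\STATE $c=p_k^\T v_i$,\quad $v_i\leftarrow v_i-cq_k$,\quad $x_i\leftarrow x_i-cp_k$
\ENDFOR
\STATE $s_k=W^\T p_k$,\quad $W\leftarrow W-q_ks_k^\T$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $\omega_1,\omega_2,\dots$ be the columns of the successive matrices $\Omega$, and let $W_k$ be the value of $W$ after $k$ vectors have been processed.
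Put $\Omega_k=[\omega_1,\dots,\omega_k]$, $Q_k=[q_1,\dots,q_k]$, $P_k=[p_1,\dots,p_k]$ and $S_k=[s_1,\dots,s_k]^\T$.

\begin{proposition}\label{prop:alg}
In the absence of breakdown, $P_k^\T Q_k$ is unit lower triangular, and
\[
Z=Q_kS_k+W_k,\qquad P_k^\T W_k=0,\qquad \mathcal R(Q_k)=\mathcal R(Z\Omega_k),\qquad \rank W_k=n-k .
\]
\end{proposition}

\begin{proof}
The first identity follows from line~6.
Lines~4 and~6 apply the same matrix $I-q_kp_k^\T$ to the $v_i$ and to $W$.
Hence $d_kq_k=W_{k-1}\omega_k=Z\omega_k-Q_{k-1}S_{k-1}\omega_k$, which gives $\mathcal R(Q_k)$ by induction.
Since $p_k^\T q_k=1$, the matrix $I-q_kp_k^\T$ is a projector whose kernel is spanned by $q_k\in\mathcal R(W_{k-1})$.
Thus $p_k^\T W_k=0$, and $\mathcal R(W_k)$ is a subspace of $\mathcal R(W_{k-1})$ of codimension one.
It follows that $p_i^\T W_k=0$ for $i\le k$ and $p_i^\T q_k=0$ for $i<k$.
\end{proof}

In particular $Z=Q_nS_n$.
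We finish by computing a Euclidean QR factorization $S_n=OR$ and returning $Q=Q_nO$ and $R$.
This needs no MV and does not change the loss of $A$-orthogonality.
MGS-HA is the case of $n$ calls whose matrices $\Omega$ are the successive columns of $I_n$.
MGS-HP is the case of one call with $\Omega=I_n$.

\subsection{Minimal computational costs}

In this subsection a \emph{method} is any procedure that knows $Z$, $\eps$ and $\kappa\ge2$, accesses $A$ only through $\eps$-MV, and returns $Q$ with columns in $\mathcal R(Z)$.
It is stopped after at most $N$ MV and $r$ rounds.
It \emph{succeeds} if $\|Q^\T AQ-I\|\le1/2$.
An \emph{instance} consists of $Z$ and $A$ with $\kappa(A^{1/2}Z)\le\kappa$, together with a rule for giving admissible answers.

The proofs take $m=n$, $Z=I_n$ and $A=G$, so that the condition is $\kappa(G)\le\kappa^2$.
For $m>n$, pad $Z$ with zeros, take $A=\operatorname{diag}(G,I)$ and answer the extra components exactly.
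We use two observations.
First,
\begin{equation}\label{eq:two}
\text{if the same $Q$ succeeds for $G_0$ and for $G_1$, then }G_1\preceq3G_0 .
\end{equation}
Second, $0\preceq D\preceq G$ implies $DG^{-1}D\preceq D$.
Hence
\begin{equation}\label{eq:drop}
(G-D)v\ \text{ is admissible if }\ 0\preceq D\preceq G\ \text{ and }\ v^\T Dv\le\eps^2v^\T Gv .
\end{equation}

\begin{theorem}\label{thm:det}
Suppose that a deterministic method with $r\le n$ succeeds on every instance.
If $\ell:=\log(\kappa/2)/\log(N/\eps)\ge1$, then
\[
N\ge n+(n-r)(\ell-1).
\]
In particular, if $N=n$ and $\kappa>2n/\eps$, then $r=n$.
\end{theorem}

\begin{proof}
We construct a resisting oracle in the sense of \cite{NY}.
Put $\mu=2/\kappa^2$ and $\zeta=(\eps/N)^2$.
We maintain a nonsingular $n\times n$ matrix $L=[L_1,L_2]$, and write $F=L_1L_1^\T$ and $M=L_2L_2^\T$.
Initially $L_1$ has no columns and $L_2=I$.

Suppose that a round submits $v_1,\dots,v_b$, and put $y_i=L_2^\T v_i$.
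If all $y_i$ vanish, we leave $L$ unchanged.
Otherwise we call the round active.
As in Bang's lemma \cite{Bang}, choose signs that maximize the norm of $h=\sum_{y_i\ne0}\pm y_i/\|y_i\|$.
Changing one sign does not increase $\|h\|$, so $|h^\T y_i|\ge\|y_i\|$ for all $i$.
Since $\|h\|\le N$, the unit vector $u=h/\|h\|$ satisfies $|u^\T y_i|\ge\|y_i\|/N$.
Let $[u,O_2,O_3]$ be an orthogonal matrix such that $[u,O_2]$ is a basis of the span of the $y_i$, and update
\[
L_1\leftarrow[L_1,\ L_2u],\qquad L_2\leftarrow[\sqrt\zeta\,L_2O_2,\ L_2O_3].
\]
This increases $F$ and decreases $F+M$ in the psd order.
It multiplies $\det(F+M)$ by $\zeta^{d-1}$, where $d\le b$ is the dimension of the span.
After the update,
\begin{equation}\label{eq:hide}
v_i^\T Mv_i\le\zeta\|y_i\|^2\le\eps^2(u^\T y_i)^2\le\eps^2v_i^\T Fv_i .
\end{equation}
The outer inequality also holds in an inactive round.
In either case we answer $(\mu I+F)v_i$ with the current $F$.

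Let $F_*$ and $M_*$ be the final matrices, and put $G_0=\mu I+F_*$ and $G_1=G_0+M_*$.
Both lie between $\mu I$ and $(1+\mu)I$, so their condition numbers are at most $\kappa^2$.
For either of them, and for the $F$ and $M$ used in any answer, $D=G-\mu I-F$ satisfies $0\preceq D\preceq M$.
By \eqref{eq:drop} and \eqref{eq:hide}, all answers were admissible for both matrices.
The method returns the same $Q$ for both, so $G_1\preceq3G_0$.

Let $k\le r$ be the number of active rounds, which is the rank of $F_*$.
On the kernel of $F_*$ we get $y^\T(F_*+M_*)y\le2\mu\|y\|^2$.
Thus $F_*+M_*\preceq I$ has at least $n-k$ eigenvalues not exceeding $2\mu=(2/\kappa)^2$, and
\[
\zeta^{N-k}\le\det(F_*+M_*)\le(2/\kappa)^{2(n-k)} .
\]
Taking logarithms gives $N-k\ge(n-k)\ell$, that is, $N\ge n+(n-k)(\ell-1)$.
\end{proof}

So a deterministic method that merely halves the number of rounds of MGS-HA needs at least $n(\ell+1)/2$ MV.
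The next bounds hold for randomized methods as well.
Part~(i) is a simple consequence of \cite{Braverman}, included for completeness.

\begin{theorem}\label{thm:rand}
Suppose that a randomized method succeeds with probability at least $2/3$ on every instance.
\begin{itemize}
\item[(i)] If $\kappa\ge Cn$ for a suitable absolute constant $C$, then $N\ge n$.
\item[(ii)] $r\ge\min\{n,\ \log(\kappa/3)/\log(12N\sqrt n/\eps)\}$.
\end{itemize}
Suppose instead that it attains $\|Q^\T AQ-I\|\le\delta$ with probability at least $2/3$ on every instance.
\begin{itemize}
\item[(iii)] $\delta\ge\frac13\min\{1,\ \eps\sqrt{n/(2\log(16N))}\}$.
If the guarantee is in the Frobenius norm, then $\delta\ge\eps\sqrt n/3$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Take $G=YY^\T$ with $Y$ an $n\times n$ Gaussian matrix, and answer exactly.
Then $\kappa(Y)\le Cn$ with probability at least $3/4$ \cite{Edelman}, so the method succeeds with probability at least $1/2$.
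If $N<n$, we may assume that it submits exactly $n-1$ orthonormal vectors.
Let $z$ be a unit vector orthogonal to them.
The conditional Wishart lemma of \cite{Braverman} states that the remaining Schur complement, here $1/(z^\T G^{-1}z)$, has the $\chi_1^2$ distribution and is independent of the submitted vectors and answers.
Success confines it to an interval $[a,3a]$ determined by $Q$ and $z$.
This has probability at most $2(\sqrt3-1)\max_{x>0}x\exp(-x^2/2)/\sqrt{2\pi}<0.36$, a contradiction.

(ii) Assume $r<n$ and $\kappa\ge3$.
Let $g_1,\dots,g_r$ be independent and uniform on the unit sphere, and put
\[
s=\frac1{8N\sqrt n},\qquad \zeta=\frac{\eps^2s^2}2,\qquad \mu=\frac4{\kappa^2},\qquad F_t=\sum_{i\le t}\zeta^{i-1}g_ig_i^\T .
\]
The matrices $G_0=\mu I+F_r$ and $G_1=G_0+\zeta^rI$ lie between $\mu I$ and $(\mu+2)I$, so their condition numbers are at most $\kappa^2$.
Consider the run in which round $t$ is answered by $v\mapsto(\mu I+F_t)v$.
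A vector $v$ submitted in round $t$ is independent of $g_t$, so $|g_t^\T v|<s\|v\|$ has probability at most $s\sqrt n$.
With probability at least $7/8$, this happens for no submitted vector.
In that case, for $G=G_0$ or $G_1$ and $D=G-\mu I-F_t$,
\[
v^\T Dv\le2\zeta^t\|v\|^2\le\eps^2\zeta^{t-1}(g_t^\T v)^2\le\eps^2v^\T Gv ,
\]
and every answer is admissible for both matrices.

Form two instances by giving these answers when they are admissible, and exact answers otherwise.
Since $\frac18+\frac13+\frac13<1$, with positive probability the method returns the same $Q$ on both and succeeds on both.
Applying \eqref{eq:two} to a vector in the kernel of $F_r$ gives $\zeta^r\le2\mu$.
Therefore $(12N\sqrt n/\eps)^r\ge\kappa/3$.

(iii) Put $h=\min\{1,\eps\sqrt{n/(2\log(16N))}\}$, $G_0=I$ and $G_1=I+hgg^\T$, with $g$ uniform on the unit sphere.
The answer $v$ is admissible for $G_1$ if $h|g^\T v|\le\eps\|v\|$.
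For $v$ independent of $g$, this fails with probability at most $2\exp(-n\eps^2/(2h^2))\le1/(8N)$.
As in (ii), some $Q$ has loss at most $\delta$ for both matrices.
If $\delta<1$, this forces $1+h\le(1+\delta)/(1-\delta)$, so $\delta\ge h/3$.

For the Frobenius norm take $G_1=(1+\eps)I$, for which the answer $v$ is always admissible.
For a common output $Q$, the two loss matrices differ by $\eps Q^\T Q$.
Hence $\eps(\sqrt n-\delta)\le2\delta$.
\end{proof}

\subsection{Randomized implementations: MGS-RB and MGS-RT}

For a nonzero psd matrix $H$, define the effective rank
\[
\rho(H):=(\tr H)^2/\|H\|_\F^2,\qquad 1\le\rho(H)\le\rank H .
\]
Let $H=W^\T AW$.
We will see that a Gaussian block $W\Omega$ is well conditioned in the $A$-inner product if its width is a small multiple of $\rho(H)$.
Forming $H$ would cost as much as the whole factorization.
But a step with a single Gaussian vector $\omega$ produces
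\[
\frac{\|s_k\|^2}{d_k^2}\approx\frac{\|H\omega\|^2}{(\omega^\T H\omega)^2},
\]
which estimates $1/\rho(H)$.
Such a step is always safe, and it also contributes a column of $Q_n$.
MGS-RB (random blocks, Algorithm~\ref{alg:rb}) therefore alternates between a short window of single steps and one block whose width they determine.
The absolute constant $\alpha$ is fixed in Section~\ref{sec:main}.

\begin{algorithm}[ht]
\caption{MGS-RB, with an odd window length $w$}\label{alg:rb}
\begin{algorithmic}[1]
\STATE $k=0$, $W=Z$. Leave the loop below as soon as $k=n$.
\LOOP
\FOR{$j=1,\dots,w$}
\STATE Draw a Gaussian $\omega$, set $v=W\omega$, and obtain \fbox{$x\approx Av$}
\STATE Block$(v,x)$, and record $\theta_k=\|s_k\|^2/d_k^2$
\ENDFOR
\STATE $\theta=$ median of these $w$ values,\quad $b=\lfloor\alpha/\theta\rfloor$
\IF{$b\ge w$}
\STATE Draw a Gaussian $\Omega$ with $\min\{b,n-k\}$ columns, set $V=W\Omega$, and obtain \fbox{$X\approx AV$}
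\STATE Block$(V,X)$
\ENDIF
\ENDLOOP
\STATE Factor $S_n=OR$ and return $Q=Q_nO$ and $R$
\end{algorithmic}
\end{algorithm}

If a constant fraction of the MV may be wasted, the conditioning can be tested after the multiplication.
MGS-RT (random blocks with a test, Algorithm~\ref{alg:rt}) does this, and then spends one more round on improving the accuracy.
Here $V_j$ and $X_j$ denote the first $j$ columns of $V$ and $X$.
The test in line~4 is a $j\times j$ symmetric eigenvalue problem.

\begin{algorithm}[ht]
\caption{MGS-RT, with an integer parameter $L\ge1$}\label{alg:rt}
\begin{algorithmic}[1]
\STATE $k=0$, $W=Z$, $b=\lceil n/L\rceil$. Draw Gaussian vectors $\omega_1,\dots,\omega_n$.
\WHILE{$k<n$}
\STATE Set $V=W[\omega_{k+1},\dots,\omega_{\min\{k+b,n\}}]$ and obtain \fbox{$X\approx AV$}
\STATE Find the largest $j$ such that $y^\T X_j^\T V_jy\ge\eps\tr(X_j^\T V_j)$ for all unit vectors $y$
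\STATE Block$(V_j,X_j)$, discarding the other columns
\ENDWHILE
\STATE Apply MGS-HP to $Q_n$, giving $Q_n=Q'R'$
\STATE Factor $R'S_n=OR$ and return $Q=Q'O$ and $R$
\end{algorithmic}
\end{algorithm}

\section{Analysis of error bounds and rounds}\label{sec:analysis}

Multiply $Z$, $W$, $v$ and $q$ by $A^{1/2}$, and multiply $x$ and $p$ by $A^{-1/2}$.
This leaves the algorithms and all their scalar coefficients unchanged.
In the proofs of Sections~\ref{sec:loss}--\ref{sec:3n} we may therefore assume that $A=I$.
The matrix $Z$ then has singular values $\sigma_1,\dots,\sigma_n$, and \eqref{eq:mv} reads $\|x-v\|\le\eps\|v\|$.

Let $\Pi_k$ be the orthogonal projector onto $\mathcal R(Z\Omega_k)$ in these coordinates, and define
\[
B_k=(I-\Pi_k)Z,\qquad G_k=B_k^\T B_k,\qquad H_k=W_k^\T W_k .
\]
The matrix $G_k$ depends only on $Z$ and $\omega_1,\dots,\omega_k$, whereas $H_k$ also depends on the errors in the MV.

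\subsection{Upper bound on the loss of $A$-orthogonality}\label{sec:loss}

For a block $V$ put $\nu(V):=\|A^{1/2}V\|_\F/\sigma_{\min}(A^{1/2}V)$.
A single nonzero vector has $\nu=1$.

\begin{lemma}\label{lem:loss}
Suppose that the blocks passed to Algorithm~\ref{alg:block} so far contain $k$ vectors in total, and that $\Gamma:=(\sum_V\nu(V)^2)^{1/2}$ satisfies $\eps\Gamma\le1/6$.
Then no breakdown has occurred, and
\[
\|Q_k^\T AQ_k-I\|_\F\le2\eps\Gamma,\qquad G_k\preceq H_k\preceq2G_k .
\]
\end{lemma}

\begin{proof}
In one call write $X=V+E$, so that $\|E\|_\F\le\eps\|V\|_\F$.
The same column operations act on $V$ and $X$.
The vectors in line~2 are therefore $Vy$ and $Xy$ for a common $y\ne0$, and
\[
(Xy)^\T Vy\ge(1-\eps\nu(V))\|Vy\|^2>0 .
\]
Moreover, the call produces the columns $VU$ of $Q_k$ and $XU$ of $P_k$ with a common matrix $U$.
As $\|U\|\le\|Q_k\|/\sigma_{\min}(V)$, we have $\|EU\|_\F\le\eps\nu(V)\|Q_k\|$.
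Summing the squares over all calls shows that $F=P_k-Q_k$ satisfies $\|F\|_\F\le\eps\Gamma\|Q_k\|$.

Put $\Delta=Q_k^\T Q_k-I=(P_k^\T Q_k-I)-F^\T Q_k$.
The matrix in parentheses is strictly lower triangular.
So the symmetric matrix $\Delta$ agrees with $-F^\T Q_k$ on and above the diagonal, and
\[
\|\Delta\|_\F\le\sqrt2\,\eps\Gamma\|Q_k\|^2\le\sqrt2\,\eps\Gamma(1+\|\Delta\|_\F).
\]
This gives $\|\Delta\|_\F\le2\eps\Gamma\le1/3$, and hence $\kappa(Q_k)\le\sqrt2$.

By Proposition~\ref{prop:alg}, $B_k=(I-\Pi_k)W_k$ and $Q_k^\T W_k=-F^\T W_k$.
For every $y$ it follows that
\[
\|\Pi_kW_ky\|\le\frac{\|F\|}{\sigma_{\min}(Q_k)}\|W_ky\|\le\frac{\sqrt2}6\|W_ky\| .
\]
The last assertion now follows from $\|W_ky\|^2=\|B_ky\|^2+\|\Pi_kW_ky\|^2$.
\end{proof}

For MGS-HA we have $\Gamma=\sqrt n$, and for MGS-HP we have $\Gamma\le\sqrt n\,\kappa$.
This proves the first two rows of the table.

\subsection{Analysis of MGS-RB}\label{sec:main}

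\begin{theorem}\label{thm:main}
There are absolute constants $\alpha>0$ and $C$ with the following property.
Let $\eps\sqrt n\le1/2000$, $0<\eta<1$, $\kappa\ge\kappa(A^{1/2}Z)$ and $\Lambda=\log(3n\kappa)$, and let $w\ge C\log(2\Lambda/\eta)$ be odd.
With probability at least $1-\eta$, MGS-RB performs exactly $n$ $\eps$-MV in at most $Cw\Lambda$ rounds, uses $O(mn^2)$ other operations, and returns $Z=QR$ with $R$ upper triangular and
\[
\|Q^\T AQ-I\|_\F\le9\eps\sqrt n .
\]
\end{theorem}

The proof uses three lemmas.
Put $K=1000$.
For a nonzero psd matrix $H$, call $\omega$ \emph{typical for $H$} if
\[
K^{-1}\le\frac{\omega^\T H\omega}{\tr H}\le K\qquad\text{and}\qquad K^{-1}\le\frac{\|H\omega\|^2}{\|H\|_\F^2}\le K .
\]

\begin{lemma}\label{lem:gauss}
Let $H\ne0$ be psd.
\begin{itemize}
\item[(a)] A Gaussian vector is typical for $H$ with probability at least $7/8$.
\item[(b)] If $\Omega$ is Gaussian with $b$ columns and $\rho(H)\ge1600\,b$, then with probability at least $1-3\exp(-b)$,
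\[
\tr(\Omega^\T H\Omega)\le5b\tr H,\qquad \lambda_{\min}(\Omega^\T H\Omega)\ge\tfrac14\tr H .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) Both ratios have the form $Y=\sum a_ig_i^2$, with independent standard normal $g_i$, $a_i\ge0$ and $\sum a_i=1$.
Markov's inequality gives $\Pr(Y>K)\le1/K$.
Also $\mathbb E\exp(-KY/2)=\prod(1+Ka_i)^{-1/2}\le K^{-1/2}$, so $\Pr(Y<1/K)\le({\rm e}/K)^{1/2}$.
The four failure probabilities sum to less than $1/8$.

(b) We use the inequality of Laurent and Massart \cite[Lemma~1]{LM}.
For $a_i\ge0$ and $x>0$, each of $\pm\sum a_i(g_i^2-1)$ exceeds $2\|a\|_2\sqrt x+2\|a\|_\infty x$ with probability at most $\exp(-x)$.
Write $t=\tr H$ and $\rho=\rho(H)$.
Taking $x=b$, with each eigenvalue of $H$ repeated $b$ times, proves the trace bound with failure probability $\exp(-b)$.

Obtain $H'\preceq H$ by lowering to $\tau=2t/\rho$ every eigenvalue that exceeds $\tau$.
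These eigenvalues sum to at most $\|H\|_\F^2/\tau=t/2$.
Hence $\tr H'\ge t/2$, $\|H'\|\le2t/\rho$ and $\|H'\|_\F\le t/\sqrt\rho$.
For a fixed unit vector $y$, the choice $x=4b$ gives
\[
|y^\T\Omega^\T H'\Omega y-\tr H'|\le t\bigl(4\sqrt{b/\rho}+16b/\rho\bigr)\le t/8
\]
with failure probability at most $2\exp(-4b)$.
The unit sphere of $\mathbb R^b$ has a $1/4$-net of at most $9^b$ points, and the norm of a symmetric matrix is at most twice the maximum absolute value of its quadratic form on this net \cite[Chapter~4]{Vershynin}.
So $\|\Omega^\T H'\Omega-(\tr H')I\|\le t/4$ with failure probability at most $2\exp(-b)$.
\end{proof}

By (a) and the Azuma--Hoeffding inequality, we have the following fact.
Suppose that $h$ Gaussian vectors are drawn in succession, and each is compared with a matrix determined by the past.
Then
\begin{equation}\label{eq:majority}
\text{more than $h/2$ of them are typical, with probability at least }1-\exp(-h/4).
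\end{equation}

Regard the Gaussian columns used by the algorithm as an initial part of an infinite independent sequence $\omega_1,\omega_2,\dots$.
Almost surely $\Omega_n$ is nonsingular.
Put
\[
t_k=\tr G_k,\qquad \phi_k=\|G_k\|_\F,\qquad \psi_k=t_k\phi_k,\qquad \rho_k=\rho(G_k)\quad(k<n).
\]
Since $G_{k+1}\preceq G_k$, the sequences $t_k$, $\phi_k$ and $\psi_k$ are nonincreasing.
They vanish for $k\ge n$.

\begin{lemma}\label{lem:estimate}
Let $\eps\sqrt n\le1/2000$ and $G_i\preceq H_i\preceq2G_i$.
If $\omega_{i+1}$ is used in a single step and is typical for $H_i$, then
\[
K_1^{-1}\le\theta_{i+1}\rho_i\le K_1,\qquad K_1:=20K^3 .
\]
\end{lemma}

\begin{proof}
Write $W$, $H$ and $\omega$ without subscripts, and let $v=W\omega$ and $x=v+e$.
Then $\theta_{i+1}=\|W^\T x\|^2/(x^\T v)^2$.
The number $x^\T v$ lies between $(1-\eps)\omega^\T H\omega$ and $(1+\eps)\omega^\T H\omega$.
Also $W^\T x=H\omega+W^\T e$.
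Using $\tr H\le\sqrt n\|H\|_\F$ and typicality,
\[
\|W^\T e\|^2\le\eps^2\|H\|\,\omega^\T H\omega\le\eps^2K\sqrt n\,\|H\|_\F^2\le\eps^2K^2\sqrt n\,\|H\omega\|^2\le\tfrac14\|H\omega\|^2 .
\]
Therefore $\theta_{i+1}\rho(H)$ lies between $1/(5K^3)$ and $5K^3$.
Finally, $\rho(H)/\rho_i$ lies between $1/4$ and $4$.
\end{proof}

The next lemma measures progress.
The trace alone would not do, since one large eigenvalue can make $\rho_k$ small while carrying little of the trace.
Removing that eigenvalue lowers $\phi_k$ instead, which is why we use the product $\psi_k$.

\begin{lemma}\label{lem:progress}
Condition on the history at the end of a round, with $k<n$, and let $h\ge1$ be determined by this history.
With probability at least $1-\exp(-h/4)$,
\[
\psi_{k+h}\le\Bigl(1-\min\Bigl\{\frac12,\ \frac h{8K^2\rho_k}\Bigr\}\Bigr)\psi_k .
\]
\end{lemma}

\begin{proof}
We may assume $k+h<n$.
The space $\mathcal R(Z\Omega_{i+1})$ is obtained from $\mathcal R(Z\Omega_i)$ by adding the orthogonal direction $B_i\omega_{i+1}$.
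Hence
\[
t_i-t_{i+1}=\frac{\|G_i\omega_{i+1}\|^2}{\omega_{i+1}^\T G_i\omega_{i+1}} .
\]
This is at least $\phi_i^2/(K^2t_i)$ when $\omega_{i+1}$ is typical for $G_i$.
By \eqref{eq:majority}, with the stated probability this is the case for more than half of $i=k,\dots,k+h-1$.
If $\phi_{k+h}\le\phi_k/2$, we are done.
Otherwise
\[
t_k-t_{k+h}\ge\frac h2\cdot\frac{\phi_k^2}{4K^2t_k}=\frac{h\,t_k}{8K^2\rho_k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\alpha=1/(81^2K_1)$ and $c=\alpha/(64K^2K_1)$.
Call one pass through the outer loop a \emph{phase}.
Consider a phase that starts at index $k$, and suppose that every earlier block satisfies
\begin{equation}\label{eq:good}
\nu(V)^2\le20\times(\text{number of columns of }V).
\end{equation}
Single vectors satisfy \eqref{eq:good} too.
So $\Gamma^2\le20n$ and $\eps\Gamma\le1/6$ throughout the window of this phase, and Lemma~\ref{lem:loss} applies there.
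If the algorithm terminates within the window, there is nothing more to show.
Otherwise put $k'=k+w<n$.

We claim that, with conditional probability at least $1-6\exp(-w/4)$, the block of this phase (if any) satisfies \eqref{eq:good} and the phase multiplies $\psi$ by at most $1-c$.
Apart from this probability, all of the following hold:
\begin{itemize}
\item more than half of the vectors $\omega_{i+1}$ with $k\le i<k'$ are typical for $H_i$;
\item the conclusion of Lemma~\ref{lem:progress} holds for the pair $(k,w)$ and, if $b\ge w$, for the pair $(k',b)$;
\item if $b\ge w$ and $\rho(H_{k'})\ge1600\,b$, the conclusion of Lemma~\ref{lem:gauss}(b) holds for the block.
\end{itemize}
More than half of the recorded values are at most the median $\theta$, and more than half are at least $\theta$.
So each of these two sets contains a typical step.
By Lemma~\ref{lem:estimate} there are indices $i$ and $j$ in $[k,k')$ with
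\begin{equation}\label{eq:ij}
\rho_i\ge\frac1{K_1\theta},\qquad \rho_j\le\frac{K_1}\theta .
\end{equation}

\emph{The block is well conditioned.}
Suppose $b\ge w$.
The projector $\Pi_{k'}-\Pi_i$ has rank at most $w$.
Thus $t_i-t_{k'}=\|(\Pi_{k'}-\Pi_i)B_i\|_\F^2$ is at most the sum of the $w$ largest eigenvalues of $G_i$, and hence at most $\sqrt w\,\phi_i$.
Since $\phi_{k'}\le\phi_i$ and $b\le\alpha/\theta$, we obtain from \eqref{eq:ij} that
\[
\sqrt{\rho_{k'}}\ge\frac{t_{k'}}{\phi_i}\ge\sqrt{\rho_i}-\sqrt w\ge81\sqrt b-\sqrt b .
\]
Therefore $\rho(H_{k'})\ge\rho_{k'}/4\ge1600\,b$.
In particular $b\le\rank H_{k'}=n-k'$, so the block has exactly $b$ columns.
Lemma~\ref{lem:gauss}(b) gives $\nu(V)^2\le20b$.

\emph{The phase makes progress.}
If $\psi_{k'}\le\psi_k/2$, this is clear.
Otherwise $t_{k'}>t_k/2$ and $\phi_{k'}>\phi_k/2$.
By monotonicity, both $\rho_k$ and $\rho_{k'}$ are then at most $4\rho_j$.
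As $\alpha/\theta<b+1\le2\max\{b,w\}$, it follows from \eqref{eq:ij} that
\[
\max\{\rho_k,\rho_{k'}\}\le\frac{8K_1}\alpha\max\{b,w\}.
\]
Use Lemma~\ref{lem:progress} for $(k,w)$ if $b<w$, and for $(k',b)$ if $b\ge w$.
In both cases $\psi$ is multiplied by at most $1-c$, which proves the claim.

\emph{Conclusion.}
We have $\psi_0\le n^{3/2}\sigma_1^4$.
For $k<n$ we have $\|B_k\|\ge\sigma_{k+1}$, so $\psi_k\ge\sigma_n^4$.
Let $T=O(\Lambda)$ be the least integer with $(1-c)^Tn^{3/2}\kappa^4<1$.
If the claim holds in each of the first $T$ phases, the algorithm terminates within them.
This has probability at least $1-6T\exp(-w/4)$, which is at least $1-\eta$ if $C$ is large enough.

A phase has at most $w+1$ rounds.
Every MV produces one column of $Q_n$, at the price of $O(mn)$ other operations.
Finally, Lemma~\ref{lem:loss} bounds the loss by $2\eps\sqrt{20n}\le9\eps\sqrt n$.
\end{proof}

The bound $\kappa$ enters the choice of $w$ only through $\log\log\kappa$.
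Since there are never more than $n$ phases, any odd $w\ge4\log(6n/\eta)$ also works, with no knowledge of $\kappa$.

\subsection{Analysis of MGS-RT}\label{sec:3n}

\begin{theorem}\label{thm:3n}
Let $0<\eta<1$, $\eps\le(\eta/(2n))^{48}$, $\kappa\ge\kappa(A^{1/2}Z)$ and $L\ge\max\{1,\,4\log\kappa/\log(1/\eps)\}$.
Almost surely, MGS-RT returns $Z=QR$ with $\|Q^\T AQ-I\|_\F\le3\eps\sqrt n$.
With probability at least $1-\eta$, it uses at most $3n$ $\eps$-MV and at most $\min\{n,2L\}+1$ rounds.
\end{theorem}

\begin{proof}
\emph{Accuracy.}
For a unit vector $y$ put $s=\|V_jy\|/\|V_j\|_\F$.
By \eqref{eq:mv},
\[
\Bigl|\frac{y^\T X_j^\T V_jy}{\|V_j\|_\F^2}-s^2\Bigr|\le\eps s,\qquad
\Bigl|\frac{\tr(X_j^\T V_j)}{\|V_j\|_\F^2}-1\Bigr|\le\eps .
\]
Since $\eps\le1/4$, the test can hold only if $\nu(V_j)\le2/\sqrt\eps$, and it does hold if $\nu(V_j)\le1/(2\sqrt\eps)$.
Almost surely $\Omega_n$ is nonsingular.
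Then $V_1\ne0$, and $j=1$ passes the test in every round.
The loop therefore has at most $n$ rounds, and $\eps\Gamma\le2\sqrt{\eps n}\le1/6$.
By Lemma~\ref{lem:loss}, $Q_n$ has loss at most $1/3$, so $\nu(Q_n)^2\le2n$.
A second application of the lemma bounds the final loss by $2\eps\sqrt{2n}\le3\eps\sqrt n$.

\emph{Two random matrix bounds.}
These are of the kind used in \cite{Demmel,HMT}.
By rotation invariance, we may assume that the right singular vectors of $Z$ are the coordinate vectors.
Let $Y_k$ be the leading $k\times k$ submatrix of $\Omega_n$, and put $\beta=2n^3/\eta$.
The norm of each row of $Y_k^{-1}$ is distributed as $1/|g|$ with $g$ standard normal.
A union bound over at most $n^2$ rows, together with Markov's inequality for $\|\Omega_n\|_\F^2$, shows that
\[
\|\Omega_n\|_\F\le\beta\qquad\text{and}\qquad\|Y_k^{-1}\|\le\beta\quad\text{for all }k
\]
with probability at least $1-n^2/\beta^2-n^{5/2}/\beta\ge1-\eta$.
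On this event,
\begin{equation}\label{eq:rurv}
\sigma_{\min}(Z\Omega_k)\ge\sigma_k/\beta,\qquad \|B_k\|\le2\beta^2\sigma_{k+1}.
\end{equation}
The first bound follows by keeping only the first $k$ left singular directions of $Z$.
For the second, note that for any $y$ the vector $y'=y-\Omega_kY_k^{-1}y_{1:k}$ vanishes in its first $k$ entries, has norm at most $2\beta^2\|y\|$, and satisfies $B_ky=B_ky'$.

\emph{Cost.}
Suppose that a round starts at index $k$, accepts $j$ columns and discards at least one.
Then $V_{j+1}$ fails the test, so $\sigma_{\min}(V_{j+1})<2\sqrt\eps\,\|V_{j+1}\|_\F$.
By Proposition~\ref{prop:alg}, $V_{j+1}y$ equals $Z\Omega_{k+j+1}$ times a vector whose last $j+1$ entries are $y$.
Hence $\sigma_{\min}(V_{j+1})\ge\sigma_{k+j+1}/\beta$.
Lemma~\ref{lem:loss} and \eqref{eq:rurv} give $\|V_{j+1}\|_\F\le\sqrt2\|B_k\|\beta\le3\beta^3\sigma_{k+1}$.
By the assumption on $\eps$,
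\[
\sigma_{k+j+1}\le6\beta^4\sqrt\eps\,\sigma_{k+1}\le\eps^{1/4}\sigma_{k+1}.
\]
The next round starts at index $k+j$.
Thus at most $4\log\kappa/\log(1/\eps)\le L$ rounds discard anything, and together they discard at most $L(b-1)\le n$ products.
At most $\lceil n/b\rceil\le L$ rounds of the loop discard nothing.
The accepted columns cost $n$ MV, and line~7 costs $n$ MV and one round.
\end{proof}

For these $\eps$ and $N=O(n)$ we have $\log(12N\sqrt n/\eps)=O(\log(1/\eps))$.
Take $\eta=1/3$ and the least admissible $L$, and compare with Theorem~\ref{thm:rand}(ii).
The optimal number of rounds for methods with at most $3n$ MV, or any larger constant multiple of $n$, is then
\[
\Theta\Bigl(\min\Bigl\{n,\ 1+\frac{\log\kappa}{\log(1/\eps)}\Bigr\}\Bigr).
\]

\subsection{Rounding errors in operations with long vectors}\label{sec:rounding}

The method can be arranged so that all operations on vectors of length $m$ are done in floating-point arithmetic.
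Only $O(n^3)$ operations on matrices of order $n$ are then assumed to be exact.
Let $\mathbf u$ be the unit roundoff and $\gamma_k=k\mathbf u/(1-k\mathbf u)$, with $(m+1)\mathbf u<1$.
Put
\[
\xi=\gamma_{m+1}\frac{\|A\|^{1/2}\|Z\|_\F}{\sigma_n}\le\gamma_{m+1}\sqrt n\,\kappa(A)^{1/2}\kappa(Z).
\]
Apply MGS-RB to the matrix $I_n$ in the inner product of $G=Z^\T AZ$.
To multiply a vector $c$ by $G$, compute $\hat v=\fl(Zc)$, obtain an $\eps$-MV $x$ of $\hat v$, and return $\fl(Z^\T x)$.
If the method returns $I_n=TR$, set $\widehat Q=\fl(ZT)$.
Here $c$ and $T$ are rounded to working precision before they are multiplied by $Z$.

\begin{proposition}
If $(\eps+6\xi)\sqrt n\le1/2000$, then Theorem~\ref{thm:main} holds for this implementation, with the conclusions
\[
\|\widehat Q^\T A\widehat Q-I\|_\F\le(9\eps+59\xi)\sqrt n,\qquad
\|A^{1/2}(Z-\widehat QR)\|_\F\le2\xi\sqrt n\,\|A^{1/2}Z\| .
\]
\end{proposition}

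\begin{proof}
The standard bounds for matrix-vector products \cite[Chapter~3]{Higham} give
\[
\|\hat v-Zc\|_A\le\xi\|c\|_G,\qquad \|\fl(Z^\T x)-Z^\T x\|_{G^{-1}}\le\xi\|x\|_{A^{-1}} .
\]
Hence $\|x-AZc\|_{A^{-1}}\le(\eps+2\xi)\|c\|_G$ and $\|x\|_{A^{-1}}\le4\|c\|_G$.
Since $\|Z^\T f\|_{G^{-1}}\le\|f\|_{A^{-1}}$ for all $f$, the computed product is an $(\eps+6\xi)$-MV for $G$.
By Theorem~\ref{thm:main}, $\|T^\T GT-I\|_\F\le9(\eps+6\xi)\sqrt n\le1/2$.
Thus $\|G^{1/2}T\|\le\sqrt2$ and $\|R\|\le\sqrt2\|A^{1/2}Z\|$.
The matrix $E=\widehat Q-ZT$ satisfies $\|A^{1/2}E\|_\F\le\xi\sqrt{2n}$.
It changes the loss by at most $4\xi\sqrt n+2\xi^2n\le5\xi\sqrt n$, and $Z-\widehat QR=-ER$.
\end{proof}

\section{Conclusions}\label{sec:concl}

We have studied $A$-orthogonalization when the products with $A$ carry a relative error $\eps$ in the energy norm.
For $\kappa>2n/\eps$, the $n$ sequential rounds of MGS-HA are unavoidable for any deterministic method with $n$ MV.
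For $\eps\sqrt n\le1/2000$, randomization removes this obstruction: MGS-RB keeps the count of $n$ MV and the loss $O(\eps\sqrt n)$, and needs $O(\Lambda\log(2\Lambda))$ rounds with probability $0.99$, where $\Lambda=\log(3n\kappa)$.
For polynomially small $\eps$, MGS-RT attains the optimal order of rounds with $3n$ MV.

Three matters are not settled here.
First, for exactly $n$ MV the upper and lower bounds on the rounds differ.
When $1/\eps$ is polynomial in $n$, the gap is a factor $O(\log n\,\log(2\Lambda))$.
Second, we have not analyzed rounding errors in the computations of order $n$.
Third, the round bounds are asymptotic.
The constant $\alpha$ and the exponent $48$ were chosen to keep the proofs short and are far too cautious for practical sizes, and we report no experiments.
Finding good practical parameters for the block size rule is a natural next step.

\begin{thebibliography}{99}
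\bibitem{Bang} T. Bang, A solution of the ``plank problem'', Proc. Amer. Math. Soc. 2 (1951), 990--993.
\bibitem{Braverman} M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth, The gradient complexity of linear regression, COLT 2020; arXiv:1911.02212.
\bibitem{Demmel} J. Demmel, I. Dumitriu and O. Holtz, Fast linear algebra is stable, Numer. Math. 108 (2007), 59--91.
\bibitem{Dong} Y. Dong, C. Chen, P.-G. Martinsson and K. Pearce, Robust blockwise random pivoting: fast and accurate adaptive interpolative decomposition, arXiv:2309.16002.
\bibitem{Dubrulle} A. A. Dubrulle, Retooling the method of block conjugate gradients, Electron. Trans. Numer. Anal. 12 (2001), 216--233.
\bibitem{Edelman} A. Edelman, Eigenvalues and condition numbers of random matrices, SIAM J. Matrix Anal. Appl. 9 (1988), 543--560.
\bibitem{Epperly} E. N. Epperly, J. A. Tropp and R. J. Webber, Embrace rejection: kernel matrix approximation by accelerated randomly pivoted Cholesky, arXiv:2410.03969.
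\bibitem{Fukaya} T. Fukaya, R. Kannan, Y. Nakatsukasa, Y. Yamamoto and Y. Yanagisawa, Shifted Cholesky QR for computing the QR factorization of ill-conditioned matrices, SIAM J. Sci. Comput. 42 (2020), A477--A503.
\bibitem{Gratton} S. Gratton, E. Simon, D. Titley-Peloquin and P. Toint, Exploiting variable precision in GMRES, arXiv:1907.10550.
\bibitem{HMT} N. Halko, P.-G. Martinsson and J. A. Tropp, Finding structure with randomness, SIAM Rev. 53 (2011), 217--288.
\bibitem{Higham} N. J. Higham, Accuracy and Stability of Numerical Algorithms, 2nd ed., SIAM, 2002.
\bibitem{IY} A. Imakura and Y. Yamamoto, Efficient implementations of the modified Gram-Schmidt orthogonalization with a non-standard inner product, arXiv:1703.10440.
\bibitem{LM} B. Laurent and P. Massart, Adaptive estimation of a quadratic functional by model selection, Ann. Statist. 28 (2000), 1302--1338.
\bibitem{Lowery} B. R. Lowery and J. Langou, Stability analysis of QR factorization in an oblique inner product, arXiv:1401.5171.
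\bibitem{MV} P.-G. Martinsson and S. Voronin, A randomized blocked algorithm for efficiently computing rank-revealing factorizations of matrices, arXiv:1503.07157.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
\bibitem{Rozloznik} M. Rozlo\v zn\'\i k, M. T\r uma, A. Smoktunowicz and J. Kopal, Numerical stability of orthogonalization methods with a non-standard inner product, BIT 52 (2012), 1035--1058.
\bibitem{Saibaba} A. K. Saibaba, J. Lee and P. K. Kitanidis, Randomized algorithms for generalized Hermitian eigenvalue problems with application to computing Karhunen--Lo\`eve expansion, arXiv:1307.6885.
\bibitem{Shao} M. Shao, Householder orthogonalization with a non-standard inner product, arXiv:2104.04180.
\bibitem{Smith} A. I. Smith, E. Do and C. Chen, Adaptive, matrix-free low-rank approximation, arXiv:2607.06758.
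\bibitem{Sun} X. Sun, D. P. Woodruff, G. Yang and J. Zhang, Querying a matrix through matrix-vector products, arXiv:1906.05736.
\bibitem{Vershynin} R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.
\end{thebibliography}

\end{document}
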